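# Low-Rank Approximation of a Tall Matrix Product in $p$ Passes

Claude

*Autonomous unpublished manuscript*

## 1 Problem

Let $A,B\in\mathbb R^{d\times n}$, let $M=A^TB$, and let $M_r$ be the best rank-$r$ approximation of $M$. We want a matrix $L$ of rank at most $r$ such that

$$\|M-L\|\le\|M-M_r\|+\epsilon\|M-M_r\|_F+\eta\|A\|\|B\|.\tag{1}$$

This is the form of the guarantee in Wu's report [18]. For co-occurrence and cross-covariance matrices, $d$ counts users or samples and can be far larger than $n$. We therefore want memory that depends on $d$ only through logarithms, with entries arriving in any order. Let the integer $\tilde r\le n$ bound the stable ranks $\|A\|_F^2/\|A\|^2$ and $\|B\|_F^2/\|B\|^2$.

If $M$ itself were streamed, one pass and memory nearly linear in $n$ would give a relative-error approximation in Frobenius norm [4]. That method also applies when each row of $A$ arrives together with the matching row of $B$, which is the setting of [12]. For general orders the known bounds are much larger. The two-pass algorithm of [2] samples entries of $M$, and its sample bound is at least of order $n\tilde r^2$ when $M$ has rank one and the factors have stable rank $\tilde r$. The one-pass algorithms of [18, 19] store sketches $\Pi A$ and $\Pi B$. By [5], such sketches give (1) with $O(n\tilde r/\eta^2)$ numbers. For well-conditioned factors, this is no less than the size of $M$.

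The work [18] asked whether the second pass can be removed. Here we determine what any number of passes is worth. For fixed $r$ and $\epsilon$, the memory required with $p$ passes is, up to logarithmic factors,

$$n+\frac{\tilde r^{\,1+1/\lfloor p/2\rfloor}}{\eta^2}.$$

The upper bound holds for every $p\ge2$. The matching lower bound holds for streams of additive updates of unrestricted length, when $\eta$ is below a constant, $d\ge C\tilde r^2/\eta^2$ and $p\le c\log\tilde r$. For $\tilde r=n$, the second and third passes save at most logarithmic factors, while the fourth saves a factor of about $\sqrt n$. We also prove a lower bound with exponent $1+1/(2p-1)$ for matrices stored on disk, where each entry is listed once.

Section 2 explains where the exponent comes from. Section 3 gives the algorithm and the theorems, and Section 4 proves them.

## 2 Key Idea

We use the turnstile model of [1, 11].

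**Definition 1.** *The input has integer entries of absolute value at most $W$. It is given as a stream, of any length, of integer increments to single entries, and every pass reads the same stream. An algorithm with $s$ bits has $2^s$ states and a random seed drawn from a finite set. The seed is not charged. Transitions, including one before each pass, may depend on the seed and the pass number. The output is a function of the seed and the final state.*

Write $\|F\|_\rho=\max\{\|F\|,\|F\|_F/\sqrt\rho\}$. This equals $\|F\|$ when the stable rank of $F$ is at most $\rho$. A *sign sketch* with $k$ rows has independent uniform entries $\pm k^{-1/2}$. The next lemma is from [5].

**Lemma 1.** *There is an absolute integer $C_0$ with the following property. If $\rho\ge1$ and $\Pi$ is a sign sketch with $k\ge C_0\rho$ rows, then for fixed $F$ and $G$, with probability at least $1-e^{-\rho}$,*
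$$\|F^T(\Pi^T\Pi-I)G\|\le\sqrt{C_0\rho/k}\;\|F\|_\rho\|G\|_\rho.$$

Two passes can multiply a vector $v$ by the sketched product without storing $\Pi A$ or $\Pi B$. The first computes $\Pi Bv$, and the second computes $A^T\Pi^T(\Pi Bv)$. This takes $O(n+k)$ numbers instead of $nk$, so $k$ can be much larger than $\tilde r$.

Suppose that $\|A\|=\|B\|=1$ and that $M$ has rank one and norm $\eta$. For a random $v$, the useful component is about a $1/\tilde r$ fraction of the energy of $Bv$. Each sketched multiplication raises this fraction by a factor of about $\eta^2k/\tilde r$. Hence $t$ multiplications should suffice when $k\approx\tilde r^{1+1/t}/\eta^2$.

This is a noisy power method in the sense of [9]. To avoid any gap assumption, we cap the singular values of each iterate instead of orthonormalizing it. To avoid an extra pass at the end, we join two independent iterations by a generalized Nyström formula with a truncated pseudoinverse [4, 13].

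For the lower bound we hide a vector $u$ in a tall matrix $G+\theta xu^T$, where $G$ and $x$ are Gaussian. Bounding the growth of information round by round is the method of [10, 15]. Their hard matrices have a large Frobenius tail, so the zero matrix satisfies (1) for them. In our instance the tail is negligible, and the difficulty is that $x$ is too long to store. We track the information about $u$ and about $x$ separately. One round can turn knowledge of $u$ into much more knowledge of $x$, but a second round is needed to convert it back. A separate log-concavity argument for the first round settles odd $p$.

## 3 Main Result

The letters $c,C,C_1,C_2,\dots$ denote positive absolute constants, and the unnumbered ones may change between uses. The notation $\widetilde O$ hides powers of $\log(ndW/(\epsilon\eta))$.

Let $t=\lfloor p/2\rfloor$ and $q=r+\epsilon^{-2}$. For the algorithm we may assume $t\le\lceil\log_2 2\tilde r\rceil$, since a larger $t$ changes the bound below only by a constant factor. Let $\eta_0=\eta/C$, and let $\mathcal T$ be the set of powers of two in $[\eta_0,2ndW^2]$. Put

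$$\rho=\lceil C(q+\log(t|\mathcal T|))\rceil,\quad \ell=16C_0\rho,\quad \bar r=\max\{\tilde r,\ell\},\quad \beta=(\bar r/\ell)^{1/(2t)},$$
$$\mu=\frac1{10t},\quad \Phi=C_1\sqrt t,\quad \Phi_j=\Phi\beta^{t-j},\quad k=\left\lceil4C_0\bar r\Big(\frac{\beta\Phi}{\mu\eta_0}\Big)^2\right\rceil.$$

A *right block* is an $n\times\ell$ matrix that will next be multiplied by $M$, and a *left block* is one that will be multiplied by $M^T$. The algorithm performs the following steps for all $\tau\in\mathcal T$ in parallel.

1. Start a *chain* from $X_0$, where $X_0^T$ is a sign sketch with $\ell$ rows. For $j=0,\dots,t-2$, draw a fresh sign sketch $\Pi$ with $k$ rows. If $X_j$ is a right block, use two passes to form the left block
$$X_{j+1}=Z\,(I+Z^TZ/\Phi_{j+1}^2)^{-1/2},\qquad Z=A^T\Pi^T\Pi BX_j/\tau.$$
If $X_j$ is a left block, exchange $A$ and $B$.
2. Run two independent chains side by side, one ending in a right block $X$ and the other in a left block $Y$.
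3. With a fresh $\Pi$, use the last two passes to compute $F=A^T\Pi^T\Pi BX/\tau$ and $F'=Y^TA^T\Pi^T\Pi B/\tau$. Let $H=Y^TF$, and let $H_>$ keep only the singular values of $H$ above $1$. Set $L_\tau=\tau FH_>^+F'$, in factored form.

Finally, let $\hat\tau$ be the smallest $\tau$ such that $\|L_\tau-L_{\tau'}\|\le2C_3\tau'$ for all larger $\tau'\in\mathcal T$. The output is $L=(L_{\hat\tau})_r$.

**Theorem 1.** *Let $p\ge2$ and $0<\epsilon,\eta\le1$. The algorithm makes at most $p$ passes and uses*
$$\widetilde O\Big(nq+\eta^{-2}q^{1-1/t}(\tilde r+q)^{1+1/t}\Big)$$
*bits. For all $A$ and $B$, with probability at least $0.99$,*
$$\|M-L\|\le\|M-M_r\|+\epsilon\|M-M_r\|_F+\eta\|A\|_{\tilde r}\|B\|_{\tilde r}.$$
*In particular, (1) holds when both stable ranks are at most $\tilde r$.*

Call an algorithm *correct* if it achieves (1) with probability at least $2/3$ on every stream whose matrices have stable ranks at most $\tilde r$. The two lower bounds allow any $r\ge1$ and $0<\epsilon\le1$.

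**Theorem 2.** *Let $C\le\tilde r\le n$, $0<\eta\le c$, $d\ge C\tilde r^2/\eta^2$, $W\ge(\tilde r/\eta)^C$ and $2\le p\le c\log\tilde r$. Every correct $p$-pass algorithm in the model of Definition 1 has*
$$s\ge c\Big(n+\frac{\tilde r^{\,1+1/\lfloor p/2\rfloor}}{p\,\eta^2}\Big),$$
*except that for $p=3$ the second term is divided by $\log^2\tilde r$.*

**Theorem 3.** *Let $C\le\tilde r\le n$, $0<\eta\le1/20$, $d\ge C\tilde r^2$, $W\ge\tilde r^C$ and $1\le p\le c\log\tilde r$. Suppose that the stream lists each entry of $A$ once and then each entry of $B$ once, in a fixed order. Every $p$-pass algorithm that is correct on such streams has*
$$s\ge c\,\tilde r^{\,1+1/(2p-1)}/p.$$

For $\tilde r=n$ and fixed $r,\epsilon$, Theorems 1 and 2, together with the one-pass sketch, give the following optimal memory up to logarithmic factors.

| Passes | 1, 2, 3 | 4, 5 | 6, 7 | 8, 9 |
|---|---|---|---|---|
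| Memory | $n^2/\eta^2$ | $n^{3/2}/\eta^2$ | $n^{4/3}/\eta^2$ | $n^{5/4}/\eta^2$ |

Suppose in addition that $\eta$ is a small constant and that $d,W$ are large enough polynomials in $n$. Then $\Theta(\log n/\log\log n)$ passes are necessary and sufficient for memory $n\,\mathrm{polylog}(n)$, in both stream models.

The difficulty is specific to $A\ne B$. If $A=B$, then $\|A\|_F^2=\operatorname{tr}M\le r\|M\|+\sqrt n\|M-M_r\|_F$. Apply Theorem 1 with the parameter $\tilde r=\min\{n,r+\lceil\sqrt n/\epsilon\rceil\}$. For fixed $r,\epsilon$, it gives (1), with $2\epsilon$ in place of $\epsilon$, in two passes and $\widetilde O(n/\eta^2)$ bits, whatever the true stable rank.

We do not determine the optimal dependence on $r$ and $\epsilon$, the memory for smaller $d$, or the exact exponent in the setting of Theorem 3.

## 4 Proof

Information is measured in nats. We use Gaussian concentration and the following standard facts.

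* The variational inequality $\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f$. For measures $Q_1,Q_2$ with densities $q_1,q_2$, it implies
$$D(P\|Q_2)\le2D(P\|Q_1)+\log\int q_1^2/q_2.\tag{2}$$
* Talagrand's inequality [17]: $x\sim P$ can be coupled with $x'\sim N(0,I)$ so that $\mathbb E\|x-x'\|^2\le2D(P\|N(0,I))$.
* The Brascamp–Lieb inequality [3]: a density $e^{-\varphi}$ on a convex set, with $\nabla^2\varphi\succeq\lambda I$, has covariance at most $I/\lambda$.
* The Hanson–Wright inequality [14]: for $g\sim N(0,I)$, we have $|g^TNg-\operatorname{tr}N|\le C(\|N\|_F\sqrt z+\|N\|z)$ with probability at least $1-2e^{-z}$.
* Strassen's theorem [16]: let $\mathcal F^a$ be the closed $a$-neighbourhood of $\mathcal F$. If $P(\mathcal F)\le Q(\mathcal F^a)+\delta$ for all closed $\mathcal F$, then some coupling of $P$ and $Q$ has distance above $a$ with probability at most $\delta$.

We prove five lemmas and then deduce the theorems.

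**The chains.** Define
$$\tau_*=\max\{\|M-M_r\|_F/\sqrt\rho,\ \eta_0\|A\|_{\tilde r}\|B\|_{\tilde r}\},$$
and fix $\tau\ge\tau_*$. Rescaling $A$, $B$ and $\tau$ together, we may assume $\|A\|_{\tilde r}=\|B\|_{\tilde r}=1$, so that $\tau\ge\eta_0$. Write $M/\tau=M^{\rm hd}+M^{\rm tl}$, where $M^{\rm hd}=U\Sigma V^T$ carries the singular values above $1$. Then
$$\operatorname{rank}M^{\rm hd}\le2\rho,\qquad\|M^{\rm tl}\|\le1,\qquad\|M^{\rm tl}\|_F^2\le2\rho.$$

**Lemma 2.** *Let $C_2=\sqrt{20C_0}$ and let $C_1$ be large enough. Let $X_j$ be a right block, and let $T$ be a fixed matrix with $TV=0$ and $\|T\|_\ell\le1$. With probability $1-O(t^2e^{-\rho})$,*
$$\|BX_j\|\le\Phi_j,\qquad\|TX_j\|\le C_2+j\mu,\qquad V^TX_jX_j^TV\succeq(0.7-2j\mu)^2I.$$
*The same holds for left blocks, with $A,U$ in place of $B,V$.*

*Proof.* Apply Lemma 1 to $X_0^T$. It gives $\|V^TX_0X_0^TV-I\|\le1/2$ and, for any fixed $G$,
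$$\|GX_0\|^2\le\tfrac54\|G\|_\rho^2\le C_2^2\|G\|_\ell^2.$$
Since $\|B\|_\ell\le\beta^t$, this proves the case $j=0$.

By symmetry, it suffices to pass from a right block $X_j$ to a left block $X_{j+1}$. Write $Z=(M/\tau)X_j+N$. The matrix $BX_j$ has rank at most $\ell$ and is independent of $\Pi$. Lemma 1, with parameters $\bar r$ and $\ell$ respectively, gives
$$\|N\|\le\mu\beta^{t-j-1},\qquad\|T'N\|\le\mu\quad\text{for any fixed }T'\text{ with }\|T'\|_\ell\le1.\tag{3}$$
Both bounds hold with a factor of two to spare.

The first claim follows from $\|X_{j+1}\|\le\Phi_{j+1}$.

For the second, let $TU=0$. Since $X_{j+1}$ is $Z$ times a contraction,
$$\|TX_{j+1}\|\le\|TM^{\rm tl}X_j\|+\|TN\|\le C_2+(j+1)\mu.$$
Here we applied the induction hypothesis to $TM^{\rm tl}$.

For the third, let $J=U^TZ=\Sigma V^TX_j+U^TN$. By (3), $JJ^T\succeq\sigma^2I$ with $\sigma=0.7-(2j+1)\mu$. Moreover,
$$b:=\|(I-UU^T)Z\|\le\|M^{\rm tl}X_j\|+\|N\|\le(C_2+2)\beta^{t-j-1}.$$
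We have $Z^TZ\preceq J^TJ+b^2I$, and $(b^2+\sigma^2)/\Phi_{j+1}^2\le2\mu$ when $C_1$ is large. Therefore
$$U^TX_{j+1}X_{j+1}^TU\succeq J\Big(I+\frac{b^2I+J^TJ}{\Phi_{j+1}^2}\Big)^{-1}J^T\succeq\frac{\sigma^2}{1+2\mu}I\succeq(\sigma-\mu)^2I.$$

The induction uses Lemma 1 at most $O(t^2)$ times. □

**Adaptive measurements.** The next lemma bounds quadratic forms in a hidden vector by the information available about it.

**Lemma 3.** *Let $u\in\mathbb R^m$ be uniform on the unit sphere, or be $N(0,I/m)$ conditioned on $\|u\|\le2$. For fixed $0\preceq T\preceq\kappa I$,*
$$\log\mathbb E\exp\big(m\,u^TTu/(4\kappa)\big)\le1+\operatorname{tr}T/\kappa.$$
*If instead $T$ is a function of a random variable $\mathcal H$, with $0\preceq T\preceq\kappa I$ and $\operatorname{tr}T\le\nu$, then*
$$\mathbb E\,u^TTu\le\frac4m\big(\kappa(I(u;\mathcal H)+1)+\nu\big).$$

*Proof.* For an unconditioned Gaussian, the logarithm equals $-\frac12\log\det(I-T/(2\kappa))\le\operatorname{tr}T/(2\kappa)$. Conditioning on an event of probability at least $3/4$ adds at most $\log(4/3)$. The spherical case follows from Jensen's inequality in the squared Gaussian radius. The second claim is the variational inequality, applied conditionally on $\mathcal H$. □

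For the next two lemmas, let $u$ have the conditioned Gaussian law. Let $x\in\mathbb R^{d_0}$ and $G\in\mathbb R^{d_0\times m}$ be standard Gaussian, with $u,x,G$ independent, and put
$$Z=G+\theta xu^T.\tag{4}$$
A deterministic strategy takes at most $S$ linear measurements of $Z$ in each round. Its history after $j$ rounds is $\mathcal H_j$. We may assume that all the measurements, across all rounds, are orthonormal.

Let $Q$ be the measurement map of round $j$, and define $Q_v$ by $Q_vx=Q(xv^T)$. This matrix is linear in $v$. For some $K\succeq0$ determined by $\mathcal H_{j-1}$,
$$\|Q_v\|\le\|v\|,\qquad\|Q_v\|_F^2=v^TKv,\qquad\operatorname{tr}K\le S.$$
The answer in round $j$ is $y=\theta Q_ux+g$, where $g$ is standard Gaussian conditionally on $(x,u,\mathcal H_{j-1})$. Define
$$\Sigma_v=I+\theta^2Q_vQ_v^T,\qquad\gamma=\max\{1,\theta^4S/m\},$$
$$a_j=I(u;\mathcal H_j),\qquad b_j=\theta^2I(x;\mathcal H_j\mid u),\qquad\alpha_j=m\,\mathbb E\big\|\mathbb E[uu^T\mid\mathcal H_j]\big\|.$$

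**Lemma 4.** *If $\theta^2\le1/8$, then*
$$\alpha_j\le4a_j+8,\qquad b_j\le2b_{j-1}+\gamma\alpha_{j-1},\qquad a_j\le10a_{j-1}+8b_{j-1}+158\gamma.$$

*Proof.* The first bound is Lemma 3, with $T$ the projection onto a top eigenvector of $\mathbb E[uu^T\mid\mathcal H_j]$.

Abbreviate $\mathcal H_{j-1},a_{j-1},b_{j-1}$ to $\mathcal H,a,b$. Apply Talagrand's inequality conditionally on $(u,\mathcal H)$. It gives a standard Gaussian $x'$, independent of $(u,\mathcal H)$, with $\theta^2\mathbb E\|x-x'\|^2\le2b$. Comparing the conditional law of $y$ with $N(0,I)$,
$$I(x;y\mid u,\mathcal H)\le\tfrac12\theta^2\,\mathbb E\|Q_ux\|^2\le\theta^2\,\mathbb E\,u^TKu+8b\le\theta^2S\alpha_{j-1}/m+8b.$$
Multiplying by $\theta^2$ and using the chain rule proves the second bound.

For the third bound, work in an eigenbasis of $K$ with decreasing eigenvalues. Let $h=\min\{m,\lceil a\rceil+1\}$. Obtain $w$ from $u$ by rounding the first $h$ coordinates toward zero to multiples of $m^{-1/2}$, and setting the others to zero. Then $\|w\|\le2$, and
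$$I(u;y\mid\mathcal H)\le H(w\mid\mathcal H)+\mathbb E\,D\big(P_{y|u,\mathcal H}\,\|\,N(0,\Sigma_w)\big).\tag{5}$$

To bound the entropy, compare the integer vector $\sqrt m\,w$ with the law on $\mathbb Z^h$ proportional to $e^{-\|z\|^2}$. By Lemma 3,
$$H(w\mid\mathcal H)\le m\,\mathbb E\|w\|^2+h\le4(a+1+h)+h\le9a+14.\tag{6}$$

The eigenvalues of $K$ after the $h$-th are at most $S/(a+1)$. The rounded coordinates contribute at most $S/m$ to $(u-w)^TK(u-w)$, and Lemma 3 bounds the rest. Thus
$$\mathbb E\|Q_{u-w}\|_F^2\le9S/m.\tag{7}$$

We now apply (2) with the intermediate measure $N(0,\Sigma_u)$, which is the conditional law of $\theta Q_ux'+g$. Convexity of relative entropy gives
$$\mathbb E\,D\big(P_{y|u,\mathcal H}\,\|\,N(0,\Sigma_u)\big)\le\tfrac12\theta^2\,\mathbb E\|Q_u(x-x')\|^2\le4b.$$
Let $\Delta=\Sigma_w^{-1/2}(\Sigma_u-\Sigma_w)\Sigma_w^{-1/2}$, so that $\|\Delta\|\le4\theta^2\le1/2$. The last term of (2) equals
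$$-\tfrac12\log\det(I-\Delta^2)\le\|\Sigma_u-\Sigma_w\|_F^2=\theta^4\|Q_uQ_{u-w}^T+Q_{u-w}Q_w^T\|_F^2\le16\theta^4\|Q_{u-w}\|_F^2.$$
By (7), the divergence in (5) is at most $8b+144\gamma$. Adding (6) and using the chain rule finishes the proof. □

The first round can reveal a large amount of information about $u$. The next lemma shows that this information does not single out any direction.

**Lemma 5.** *If $m\ge C$, $\theta\le c$ and $\gamma\le cm/\log^2m$, then $\alpha_1\le3$.*

*Proof.* Let $\lambda=\log m$ and $\varrho^2=20\lambda S/m$. Define the symmetric convex body
$$\mathcal K=\{v:\|v\|\le2,\ v^TKv\le\varrho^2\}.$$
By Lemma 3 and Markov's inequality, $\Pr(u\notin\mathcal K)\le e^2m^{-5}$.

Fix $u\in\mathcal K$. Then $y\sim N(0,\Sigma_u)$, with $\Sigma_u\preceq2I$. We claim that with probability $1-O(m^{-5})$, for all $v\in\mathcal K$ and all unit $e,e'$,
$$\|Q_v^Ty\|+\|Q_v^TQ_eQ_{e'}^Ty\|\le C(\varrho+\sqrt m),\tag{8}$$
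$$\|Q_e^Ty\|^2\le e^TKe+\theta^2\varrho^2+C(\lambda\sqrt S+m).\tag{9}$$

Both matrices in (8) have Frobenius norm at most $\varrho$ and operator norm at most $2$. For fixed $v,e,e'$, Gaussian concentration gives (8) with failure probability $e^{-10m}$. Take $1/4$-nets of size at most $9^m$ for the unit sphere and for $\mathcal K$, the latter in the norm whose unit ball is $\mathcal K$. By multilinearity, each supremum is at most four times the maximum over the nets. This proves (8).

For (9), the mean of the left side is
$$e^TKe+\theta^2\|Q_u^TQ_e\|_F^2\le e^TKe+\theta^2\varrho^2.$$
Let $\Delta$ be the symmetric matrix with $e^T\Delta e'=y^TQ_eQ_{e'}^Ty-\mathbb E\,y^TQ_eQ_{e'}^Ty$. Order the eigenvalues of $K$ decreasingly, and let $P_i$ project onto the eigenvectors with indices in $[2^i,2^{i+1})$. A unit vector $e$ in the range of $P_i$ has $\|Q_e\|_F^2\le S/2^i$. Apply the Hanson–Wright inequality with $z=C(2^i+\lambda)$ over nets in the ranges of $P_i$ and $P_{\le i}=\sum_{i'\le i}P_{i'}$. With probability $1-m^{-6}$,
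$$\|P_i\Delta P_{\le i}\|\le C\Big(\sqrt{S(1+\lambda2^{-i})}+2^i+\lambda\Big).$$
Hence $\|\Delta\|\le2\sum_i\|P_i\Delta P_{\le i}\|\le C(\lambda\sqrt S+m)$, which proves (9).

Now fix $y$ satisfying (8) and (9). The log-likelihood of $v$ is, up to a constant,
$$f(v)=-\tfrac12\log\det\Sigma_v-\tfrac12y^T\Sigma_v^{-1}y.$$
Differentiate at $v\in\mathcal K$ in a unit direction $e$. With $N=\Sigma_v^{-1}$ and $\Sigma'=\theta^2(Q_eQ_v^T+Q_vQ_e^T)$,
$$f''=\tfrac12\operatorname{tr}(N\Sigma'N\Sigma')-y^TN\Sigma'N\Sigma'Ny+\theta^2\big(\|Q_e^TNy\|^2-\operatorname{tr}(NQ_eQ_e^T)\big).$$
The first term is at most $2\theta^4\varrho^2$, and the second is nonpositive. Also,
$$\operatorname{tr}(NQ_eQ_e^T)\ge e^TKe-\operatorname{tr}(I-N)\ge e^TKe-\theta^2\varrho^2.$$
By the Woodbury identity, $Ny=y-\theta^2Q_v\zeta$ with $\|\zeta\|\le\|Q_v^Ty\|$. Expanding the square and using (8),
$$\|Q_e^TNy\|^2\le\|Q_e^Ty\|^2+C\theta^2(\varrho^2+m).$$
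Together with (9), these bounds give
$$f''\le C\big(\lambda\gamma+\lambda\sqrt{\gamma m}+\theta^2m\big)\le m/2.$$

The posterior density on $\mathcal K$ is proportional to $\exp(f(v)-m\|v\|^2/2)$. It is even, so the Brascamp–Lieb inequality bounds its second moment by $2I/m$. The events that $u\notin\mathcal K$, or that $y$ violates (8) or (9), add $O(m^{-4})$ to $\alpha_1$. □

**From streams to measurements.** Reductions from turnstile algorithms to integer sketches are due to [1, 11], and from integer sketches to real ones to [6]. We give a direct proof of the adaptive version that we need.

**Lemma 6.** *Consider a $p$-pass algorithm with $s$ bits and inputs in $\mathbb Z^D$, and let $R\ge2D^2$. One can assign to each $z\in\mathbb Z^D$ a random stream with sum $z$, independent of the seed, so that the following holds. There is a randomized $p$-round strategy, with at most $ps$ linear measurements per round, whose output on any $Z\in\mathbb R^D$ is within total variation distance $4pD^2/R$ of the algorithm's output on the stream of $\lfloor R(Z+G')\rfloor$. Here $G'\sim N(0,I_D)$.*

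*Proof.* **Step 1: choosing the streams.** Let $\mathcal Q$ contain one copy of the state set for each seed and each pass. Words in the updates $\pm e_i$ act on $\mathcal Q$ from the right. Choose a word $w_0$ whose image $\mathcal I=\mathcal Qw_0$ is as small as possible. Appending updates cannot enlarge an image, so we may assume that $w_0$ has sum zero.

By minimality, $ww_0$ permutes $\mathcal I$ for every word $w$. Let $\Gamma$ be the set of pairs $(h,z)$ formed by this permutation and the sum of $w$. It is closed under products, and every $z$ occurs. It is a group, because $(h,z)(h',-z)$ has finite order.

Given $z$, choose $h$ uniformly subject to $(h,z)\in\Gamma$. The stream is $w_0ww_0$, where $w$ is a word that realizes $(h,z)$.

**Step 2: periodicity.** Fix the seed. Let $\pi$ list the final states of the first $j-1$ passes. Let $f_{\pi,\sigma}(z)$ be the probability that these states occur and that pass $j$ ends in state $\sigma$.

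The list $\pi$ determines the $j$ points of $\mathcal I$ reached after the initial $w_0$ in passes $1,\dots,j$. Their common stabilizer has index at most $2^{js}$ in $\Gamma$. Its projection $\Lambda_\pi$ therefore has index at most $2^{ps}$ in $\mathbb Z^D$. If $(h',z')$ lies in the stabilizer, then $h\mapsto h'h$ is a bijection from the choices for $z$ to the choices for $z+z'$, and it preserves the images of all $j$ points. Hence every $f_{\pi,\sigma}$ is $\Lambda_\pi$-periodic.

**Step 3: the measurements.** Let $\mathcal V_\pi$ be the orthogonal complement of the span of $\Lambda_\pi\cap\{0,\pm1\}^D$, and let $P_\pi$ project onto it. We claim that $\dim\mathcal V_\pi\le ps$. Otherwise, some $ps+1$ coordinate vectors have independent projections. Two of their subset sums lie in the same coset of $\Lambda_\pi$. The difference is a $\{0,\pm1\}$-vector of $\Lambda_\pi$ with nonzero projection, which is a contradiction.

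The space $\mathcal V_\pi^\perp$ has a basis of vectors of $\Lambda_\pi$ of length at most $\sqrt D$. Each of its points is therefore within $D^{3/2}$ of $\Lambda_\pi$.

Put $\tilde f_{\pi,\sigma}(Z)=\mathbb E f_{\pi,\sigma}(\lfloor R(Z+G')\rfloor)$. By periodicity, $\tilde f_{\pi,\sigma}(P_\pi Z)=\tilde f_{\pi,\sigma}(Z+\delta_\pi)$ for some $\|\delta_\pi\|\le\varsigma:=D^{3/2}/R$. Shifting $G'$ by $\delta_\pi$ multiplies its density by $\exp(\langle G',\delta_\pi\rangle-\|\delta_\pi\|^2/2)$. For each $j$ the functions $f_{\pi,\sigma}$ sum to one, so
$$\sum_{\pi,\sigma}\big|\tilde f_{\pi,\sigma}(P_\pi Z)-\tilde f_{\pi,\sigma}(Z)\big|\le\mathbb E\,e^{\varsigma\|G'\|+\varsigma^2/2}-1\le4D^2/R.\tag{10}$$

In round $j$, having generated $\pi$, the strategy measures $P_\pi Z$. It then draws $\sigma$ with probability proportional to $\tilde f_{\pi,\sigma}(P_\pi Z)$. The true conditional probability is proportional to $\tilde f_{\pi,\sigma}(Z)$. Averaged over the true law of $\pi$, the total variation distance between these two conditional laws is at most the sum in (10). Summing over the $p$ rounds proves the lemma. □

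We can now prove the three theorems.

*Proof of Theorem 1.* If a factor is zero, the output is zero. Otherwise fix $\tau\ge\tau_*$ and normalize as in Lemma 2. That lemma gives
$$V^TXX^TV\succeq I/4,\qquad U^TYY^TU\succeq I/4,\qquad\|M^{\rm tl}X\|,\ \|Y^TM^{\rm tl}\|\le C_2+1.$$
The chains are independent. We can therefore condition on $Y$ and apply the lemma to $T=Y^TM^{\rm tl}/(C_2+1)$, which has rank at most $\ell$. This gives $\|Y^TM^{\rm tl}X\|\le(C_2+1)^2$.

By (3) with $j=t-1$, the sketching errors in $F$ and $F'$ are at most $\mu$. By Lemma 1 applied to $AY$ and $BX$, the sketching error in $H$ is at most $\mu\Phi\beta^{1-t}\le C_1$. Writing $O(1)$ for a matrix whose norm is bounded by an absolute constant,
$$F=M^{\rm hd}X+O(1),\qquad F'=Y^TM^{\rm hd}+O(1),\qquad H=Y^TM^{\rm hd}X+O(1).$$

Let $J=(V^TX)^+V^T$ and $J'=U(Y^TU)^+$. Both have norm at most $2$, and $M^{\rm hd}XJ=J'Y^TM^{\rm hd}=M^{\rm hd}$. Hence
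$$F=J'H+O(1),\qquad F'=HJ+O(1),\qquad M^{\rm hd}=J'HJ+O(1).$$
The matrices $H_>^+$, $HH_>^+$, $H_>^+H$ and $H-HH_>^+H$ all have norm at most $1$. Expanding the product gives
$$FH_>^+F'=J'HJ+O(1)=M/\tau+O(1).$$
Thus $\|L_\tau-M\|\le C_3\tau$, which defines $C_3$. By the choice of $\rho$, this holds for all $\tau\ge\tau_*$ in $\mathcal T$ with probability at least $0.99$.

Return to the original scale. Since the inputs are nonzero integer matrices, $\mathcal T$ contains some $\tau_0\in[\tau_*,2\tau_*]$. This value passes the selection test, so $\hat\tau\le\tau_0$ and $\|L_{\hat\tau}-M\|\le3C_3\tau_0$. By Weyl's inequality,
$$\|M-L\|\le\|M-M_r\|+2\|M-L_{\hat\tau}\|\le\|M-M_r\|+12C_3\tau_*.$$
The error bound follows once $\rho\ge(12C_3/\epsilon)^2$ and $\eta_0\le\eta/(12C_3)$.

Each threshold stores $O((n+k)\ell)$ numbers, and $k\ell=O(t^3\eta^{-2}\ell^{1-1/t}\bar r^{1+1/t})$. Before each multiplication, round the block to an inverse-polynomial grid. The sketched products and the blocks have polynomially bounded norms, so a fine enough grid keeps the extra error within the slack in (3) and changes $H$ by at most $1$. After known scalings, each counter is an integer linear function of the input with a polynomially bounded final value. It can therefore be kept modulo a polynomially large integer, whatever the length of the stream. □

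*Proof of Theorem 2.* For the term $n$, take $A=e_1a^T$ with $a$ uniform in $\{\pm1\}^n$, and $B=e_1e_1^T$. If (1) holds, the signs of $Le_1$ differ from $a$ in at most $\eta^2n\le n/4$ places. For some seed, $2^s$ Hamming balls of radius $n/4$ must then cover two thirds of the cube. Hence $s\ge cn$.

For the other term, let $m=\tilde r$ and $\theta^2=100\eta$. Choose $d_0$ of order $m^2/\eta^2$, with a large constant, such that $2d_0$ is a perfect square. Let $D=d_0m$ and $R=400pD^2$. With $Z$ as in (4) and $z=\lfloor R(Z+G')\rfloor$, set
$$A=\begin{bmatrix}z\\R\sqrt{2d_0}\,I_m\end{bmatrix},\qquad B=\begin{bmatrix}z\\-R\sqrt{2d_0}\,I_m\end{bmatrix},$$
and pad both with zeros to size $d\times n$. Their stable ranks are at most $m$. Placing the constant blocks first and applying each update of $z$ to both matrices turns the algorithm into one with input $z$.

Given $u$, the rows of $Z+G'$ are independent $N(0,2I+\theta^2uu^T)$ vectors. Hence
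$$\frac{A^TB}{R^2d_0}=\theta^2uu^T+E,\qquad\mathbb E\|E\|_F\le C\big(m/\sqrt{d_0}+m/R\big).$$
With probability at least $0.98$, we have $\|E\|_F\le\eta/3$ and $\|u\|\ge1/2$. In that case $\|A\|^2=\|B\|^2\le5R^2d_0$, and the entries are at most $W$.

If (1) also holds, then $\|L/(R^2d_0)-\theta^2uu^T\|\le6\eta$. A top right singular vector $e$ of $L$ then satisfies
$$\theta^2\|u\|\,|\langle u,e\rangle|\ge\theta^2\|u\|^2-12\eta,$$
so $|\langle u,e\rangle|\ge1/4$. By Lemma 6, a strategy with $S=ps$ finds such an $e$ with probability at least $1/2$. After fixing its randomness, we obtain
$$\alpha_p\ge m/32.\tag{11}$$

Let $\psi_j=a_j+b_j+\gamma$. Lemma 4 gives $\alpha_j\le C\psi_{j-1}$ and $\psi_j\le C(\psi_{j-1}+\gamma\alpha_{j-1})$ for $j\ge1$. Since $\alpha_0\le8$,
$$\psi_0=\gamma,\qquad\psi_1\le C\gamma,\qquad\psi_j\le C(\psi_{j-1}+\gamma\psi_{j-2})\quad(j\ge2).\tag{12}$$

**Case 1: $p=2t$.** Induction in (12) gives $\psi_{p-1}\le C^p\gamma^t$. By (11), $\gamma\ge cm^{1/t}$.

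**Case 2: $p=2t+1$.** If $\gamma\le cm/\log^2m$, then Lemma 5 gives $\alpha_1\le3$, and so $\psi_2\le C\gamma$. Starting the induction from $\psi_1$ and $\psi_2$ again gives $\psi_{p-1}\le C^p\gamma^t$. Therefore $\gamma\ge c\min\{m^{1/t},m/\log^2m\}$. For $t\ge2$ this is at least $cm^{1/t}$.

When $m\ge C$ and $p\le c\log m$, these lower bounds exceed $1$. Then $\gamma=\theta^4ps/m$, and the theorem follows. □

The last proof uses two-party information arguments for correlated Gaussian inputs, as in [8]. Bounds of the shape $n^{1+\Omega(1/p)}$ are known for graph problems by different methods [7].

*Proof of Theorem 3.* Let $m=\tilde r$ and $d_0=Cm^2$. Let $u,v$ be uniform unit vectors in $\mathbb R^m$. Let $x,g_1,g_2\in\mathbb R^{d_0}$ and $G_1,G_2\in\mathbb R^{d_0\times m}$ be standard Gaussian, with all these variables independent. Set
$$A=G_1(I-uu^T)+\frac{x+g_1}{\sqrt2}u^T,\qquad B=G_2(I-vv^T)+\frac{x+g_2}{\sqrt2}v^T.$$
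Write $w=(u,v)$ and $\xi=(w,x)$. Each of $A$ and $B$ is standard Gaussian and independent of $w$, and they are independent given $\xi$. Given $(A,w)$, the law of $x$ is $N(Au/\sqrt2,I/2)$.

Run the algorithm on $\lfloor RA\rfloor$ and $\lfloor RB\rfloor$, padded with zeros, where $R=Cm$. With probability at least $0.99$, their squared norms are at most $2R^2d_0$, and their product divided by $R^2d_0$ is within $1/120$ of $\frac12uv^T$ in Frobenius norm. Then (1) gives $\|L/(R^2d_0)-\frac12uv^T\|\le1/8$. A top right singular vector $e$ of $L$ therefore has $|\langle e,v\rangle|\ge1/2$. Fix a seed for which this happens with probability at least $1/2$.

Alice holds $A$ and Bob holds $B$. They simulate the algorithm with $2p-1$ messages of $s$ bits, after which Bob knows $e$. Let $\mathcal H_j$ be the first $j$ messages, and let $I_j=I(\xi;\mathcal H_j)$.

Conditioning on a transcript keeps $A$ and $B$ independent given $\xi$. Hence, if message $\sigma_i$ is Bob's, then $I(\xi;\sigma_i\mid\mathcal H_{i-1},A)\le I(\xi;\sigma_i\mid\mathcal H_{i-1})$. If it is Alice's, the left side is zero. Summing, and arguing symmetrically for $B$,
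$$I(\xi;\mathcal H_j\mid A)\le I_j,\qquad I(\xi;\mathcal H_j\mid B)\le I_j.\tag{13}$$
In particular $I(v;\mathcal H_{2p-1},B)\le I_{2p-1}$. Lemma 3 now gives
$$I_{2p-1}+2\ge m/32.\tag{14}$$

Suppose that Alice sends message $j$; Bob's case is symmetric. Write $\mathcal H=\mathcal H_j$. By (13),
$$b:=I(\xi;\mathcal H\mid A)=I(\xi;\mathcal H_{j-1}\mid A)\le I_{j-1}.$$

Let $\delta=(d_0m)^{-2}$. Transcripts of probability below $\delta2^{-2ps}$ have total probability at most $\delta$. For any other transcript, a set of conditional probability above $\delta$ for $A$ has Gaussian measure at least $\delta^22^{-2ps}$. By Gaussian concentration, its $\sqrt\nu$-neighbourhood has measure at least $1-\delta$, where $\nu=C(ps+\log m)$.

Strassen's theorem therefore gives a standard Gaussian matrix $A'$, independent of $\mathcal H$, with
$$\Pr(\|A-A'\|_F^2>\nu)\le2\delta.$$
We generate $A'$ from $(A,\mathcal H)$ and fresh randomness. Data processing, the chain rule and convexity give
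$$\begin{aligned}
I_j&\le\mathbb E\,D(P_{A',\xi|\mathcal H}\,\|\,P_{A,\xi})\\
&\le I(w;A,\mathcal H)+\mathbb E\,D\big(P_{x|A,w,\mathcal H}\,\|\,N(A'u/\sqrt2,I/2)\big)\\
&\le2b+\mathbb E\|(A-A')u\|^2.
\end{aligned}$$
The last step uses (2) with the intermediate measure $N(Au/\sqrt2,I/2)$, together with $b=I(w;A,\mathcal H)+I(x;\mathcal H\mid A,w)$.

Let $T=(A-A')^T(A-A')$ when $\|A-A'\|_F^2\le\nu$, and let $T=0$ otherwise. Since $I(u;A,A',\mathcal H)\le b$, Lemma 3 gives $\mathbb E\,u^TTu\le4\nu(b+2)/m$. By the Cauchy–Schwarz inequality, the remaining event contributes at most $(2\delta\,\mathbb E\|A-A'\|_F^4)^{1/2}\le C$. Hence
$$I_j+2\le(C+4\nu/m)(I_{j-1}+2).$$
With $I_0=0$ and (14), this yields $(C+4\nu/m)^{2p-1}\ge m/64$. For $m\ge C$ and $p\le c\log m$, it follows that $\nu\ge cm^{1+1/(2p-1)}$. Since $\nu=C(ps+\log m)$, the theorem follows. □
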